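\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}

\title{\bfseries\scshape Convergence of local eigenvector processes of weakly kicked quantum cat maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the local eigenvector processes of an explicit deterministic $N\times N$ unitary matrix, observed near a uniformly chosen index, converge to independent Brownian bridges. The matrix is a time-reversal symmetric quantum cat map acting on odd functions. It is perturbed by a momentum kick of strength $\tau N^{-1/2}$, where $\tau\to\infty$ at most like a small power of $\log N$. The limit is along split primes $p=2N+1$ at which the map has nearly maximal order. There are infinitely many such primes unless the eigenvalues of the map lie in one of at most two quadratic fields. In this regime we obtain Gaussian matrix elements, with the classical variance, for all position observables of bounded variation, and the Porter--Thomas law for almost all eigenvectors.
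\end{abstract}

\section{Introduction and main results}

Berry \cite{Ber} conjectured that the eigenfunctions of a classically chaotic system resemble Gaussian random waves. For a quantized chaotic map with time-reversal symmetry and eigenvectors $u_1,\dots,u_N$, the entries $\sqrt N u_k(x)$ should have a Gaussian distribution. The matrix elements $\sqrt N\langle u_k,hu_\ell\rangle$ of a centered observable between nearby levels should also be Gaussian, with a variance determined by the classical dynamics \cite{FP,EFK}. This second prediction is the fluctuation part of the Eigenstate Thermalization Hypothesis.

For Wigner matrices, both predictions are theorems \cite{BY,BL22,CES,BC}; see \cite{BL26} for recent quantitative results. Benigni and Rezaei Feyzabady \cite{BRF} formulated the second one at the level of processes. Their basic example is the \emph{local eigenvector process}
\begin{equation}\label{X}
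X_{k,\ell}(t)=\sqrt{\frac N{1+\delta_{k\ell}}}\sum_{x=1}^{\lfloor Nt\rfloor}\Big(u_k(x)u_\ell(x)-\frac{\delta_{k\ell}}N\Big),\qquad t\in[0,1],
\end{equation}
with the Brownian bridge as its limit.

The conjectures, however, concern deterministic systems. The best understood ones are the quantum cat maps \cite{HB80}, and for these the predictions fail. Kurlberg and Rudnick showed that, at split primes, the Hecke eigenfunctions have a semicircular value distribution \cite{KR01}. They also showed that the diagonal matrix elements are not Gaussian, and conjectured that these behave like sums of independent semicircular variables \cite{KR05}. See \cite{Ros} and \cite[Ch.~14]{Ka12} for results on that conjecture. Shou \cite{Sh} proved Gaussian fluctuations for Walsh-quantized baker's maps, for a random basis of their highly degenerate eigenspaces. A nonlinear kick is expected to restore generic behavior for cat maps \cite{BO}. To our knowledge, Gaussian fluctuations of matrix elements have not been proved for any quantized chaotic map without randomizing the operator or its eigenbasis.

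We prove them here, at the process level, for weakly kicked cat maps. Write $\e(y)=\exp(2\pi iy)$ and $\e_p(x)=\e(x/p)$. Divisions inside $\e_p$ are taken in $\F_p$.

\begin{defn}[Kicked cat maps]
Fix $A=\left(\begin{smallmatrix}a&b\\c&a\end{smallmatrix}\right)\in SL_2(\Z)$ with $|a|\ge2$, and real numbers $f_1,\dots,f_{m_0}$, not all zero. For an odd prime $p\nmid b$, define on $\ell^2(\F_p)$
\[
U_0\varphi(x)=\frac1{\sqrt p}\sum_{y\in\F_p}\e_p\Big(\frac{ax^2-2xy+ay^2}{2b}\Big)\varphi(y),\qquad
F\varphi(x)=\sum_{m=1}^{m_0}f_m\frac{\varphi(x+m)+\varphi(x-m)}2 .
\]
Let $N=(p-1)/2$. The kicked cat map is the restriction to odd functions of
\[
U=\e\Big(\frac{\tau F}{2\sqrt N}\Big)\,U_0\,\e\Big(\frac{\tau F}{2\sqrt N}\Big).
\]
A sequence of primes $p\to\infty$ is \emph{admissible} if $a^2-1$ is a nonzero square modulo $p$, and if $-1$ and $\lambda=a+\sqrt{a^2-1}$ generate a subgroup of $\F_p^\times$ whose index $r$ stays bounded.
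\end{defn}

The operator $U_0$ quantizes $A$, and $F$ quantizes the function $\sum f_m\cos(2\pi m\xi)$ of the momentum $\xi$. Restricting to odd functions removes the parity symmetry. We identify an odd function $\varphi$ with $(\sqrt2\varphi(x))_{1\le x\le N}$, so that $U$ is a symmetric unitary $N\times N$ matrix. Let $(u_k)_{k\in\Z/N\Z}$ be any real orthonormal eigenbasis, ordered along the unit circle. As usual, the eigenvectors are given independent uniform signs. This only affects $X_{k,\ell}$ for $k\ne\ell$. We assume that
\begin{equation}\label{tau}
\tau=\tau(p)\to\infty,\qquad \tau\le(\log p)^{10^{-5}};
\end{equation}
one may take $\tau=\log\log p$. Our main result is the following.

\begin{thm}\label{main}
Let $p\to\infty$ along an admissible sequence and assume \eqref{tau}. Let $k$ be uniform in $\Z/N\Z$. For every fixed $q$, the processes $(X_{k+\alpha,k+\beta})_{1\le\alpha\le\beta\le q}$ converge jointly in distribution, in the Skorokhod space, to independent standard Brownian bridges $(\mathrm{BB}_{\alpha\beta})_{\alpha\le\beta}$.
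\end{thm}

For a left-continuous function $h$ of bounded variation on $[0,1]$, let $\mathring h$ be the traceless part of $\mathrm{diag}(h(x/N))_{x\le N}$.

\begin{cor}\label{cor}
Under the same assumptions, on a suitable probability space and uniformly over $h$ of total variation at most $1$,
\[
\sqrt{\frac N{1+\delta_{\alpha\beta}}}\,\langle u_{k+\alpha},\mathring hu_{k+\beta}\rangle\longrightarrow\int_0^1h\,\mathrm d\mathrm{BB}_{\alpha\beta}.
\]
For $\alpha\le\beta$ the limits are independent centered Gaussian fields with covariance $\int hh'-\int h\int h'$.
\end{cor}

The proof also gives Berry's prediction for the entries of individual eigenvectors.

\begin{thm}\label{value}
Along an admissible sequence and under \eqref{tau}, there are sets of $N-o(N)$ indices $k$ on which the measure $\frac1N\sum_x\delta_{Nu_k(x)^2}$ converges weakly, uniformly in $k$, to the law of the square of a standard Gaussian.
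\end{thm}

The existence of admissible primes is a form of Artin's primitive root problem. The method of \cite{GM,HB86}, applied to units as in \cite{Na}, gives the following.

\begin{prop}\label{primes}
An admissible sequence exists for every $A$ such that $\mathbb Q(\sqrt{a^2-1})$ lies outside a fixed set of at most two fields. In particular, one exists for at least one of $a=2,3,4$.
\end{prop}

Under the generalized Riemann hypothesis no field is exceptional \cite{Ku}.

We stress that the kick is weak. Classically it is a shear of size $\tau p^{-3/2}$, and the limiting dynamics is the Anosov map $A$. Some kick is necessary, since Theorem \ref{main} fails for $\tau=0$ (Section \ref{ex}). We do not treat shears of fixed size, inert primes, or observables that depend on the momentum. The exponent in \eqref{tau} is not optimized.

The proof has three parts.
\begin{itemize}
\item We show that, in the Hecke basis, the Fourier modes of the kick and of the observable look locally like \emph{independent Wigner matrices}. This uses Katz's theory of Mellin transforms, and extends the picture of \cite{KR05} to off-diagonal entries.
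\item We remove the couplings between distant levels, which are not absolutely summable. For this we view $N$ iterations of $U$ as a matrix equation driven by a rough path \cite{Ly,Gu,FPM}, measured in normalized trace norms.
\item We compare the eigenvectors of $U$ with those of a random band matrix of the type introduced in \cite{Wi}. A central limit theorem then produces the Karhunen--Lo\`eve coefficients of the Brownian bridge.
\end{itemize}

\section{Proof of main results}

By passing to subsequences we may assume that $r$ is constant. Constants $C$ depend only on $A$, $(f_m)$, $r$ and $q$. The letter $\sigma$ denotes a semicircular variable on $[-2,2]$, so that $\E\sigma^2=1$.

\subsection{The Hecke basis}

We recall the standard construction; see \cite{KR01}. For $z\in\F_p^2$ let $T(z)\varphi(x)=\e_p(z_2(x-z_1/2))\varphi(x-z_1)$. These unitaries form an orthonormal basis of all operators for the normalized Hilbert--Schmidt product, and $T(z)T(z')$ is a unimodular multiple of $T(z+z')$. For $g\in SL_2(\F_p)$ with $g_{12}\neq0$, let $V_g$ be the unitary with kernel
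\[
p^{-1/2}\e_p\big((g_{22}x^2-2xy+g_{11}y^2)/(2g_{12})\big).
\]
It preserves parity, and $V_gT(z)V_g^{-1}=T(gz)$. This relation determines $V_g$ up to a scalar. We have $U_0=V_A$, and $A$ preserves the form $Q(z)=cz_1^2-bz_2^2$.

Write $A=g\,\mathrm{diag}(\lambda,\lambda^{-1})g^{-1}$ with $g\in SL_2(\F_p)$. The columns of $g$ are proportional to $(b,\pm\sqrt{bc})$, so $g_{11}g_{22}=-g_{12}g_{21}=1/2$. Up to a scalar, $V_g^{-1}U_0V_g$ is the dilation $\varphi\mapsto\varphi(\lambda^{-1}\cdot)$. The $N$ odd characters $\chi$ of $\F_p^\times$ therefore give an orthonormal eigenbasis
\[
\psi_\chi=\zeta_\chi(p-1)^{-1/2}V_g\chi,\qquad |\zeta_\chi|=1,
\]
of the odd functions. The eigenvalues are $\bar\chi(\lambda)$ times a common scalar.

The elements $A'\ne\pm1$ of the centralizer of $A$ have equal diagonal entries. Hence the $V_{A'}$ are symmetric unitaries, and their eigenspaces are stable under complex conjugation. Their joint eigenspaces on odd functions are the lines $\mathbb C\psi_\chi$. We may thus choose $\zeta_\chi$ so that $\psi_\chi$ is real. We choose the remaining signs independently and uniformly.

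Enumerate the even characters as $\rho_0,\dots,\rho_{N-1}$, with
\[
\bar\rho_i(\lambda)=\e(d_i/N),\qquad d_i=r\lfloor i/r\rfloor .
\]
Let $\chi$ be a uniform odd character, independent of the signs and of $k$. From now on, coordinates $u(i)$ and matrix entries refer to the basis $(\psi_{\chi\rho_i})_i$. After multiplying $U_0$ and $U$ by a scalar, we have $U_0=\e(D/N)$ with $D=\mathrm{diag}(d_i)$. Write $Uu_k=\e(x_k/N)u_k$. Distances such as $|d_i-d_j|$ and $|x_k-d_i|$ are taken modulo $N$. Note that $|d_i-d_j|$ depends only on $\rho_j/\rho_i$.

For $z\ne0$ on a coordinate axis, define the real symmetric matrix
\[
B_z=\frac{p-1}{2\sqrt p}\big(T(z)+T(-z)\big).
\]

\subsection{Equidistribution of matrix elements}

Let $\mathcal Z$ be a set of nonzero vectors on the coordinate axes whose values $Q(z)$ are distinct modulo $p$. For $\gamma=(\{i,j\},z)$ with $z\in\mathcal Z$, where $i=j$ is allowed, put $s_\gamma=(B_z)_{ij}$.

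\begin{prop}\label{moments}
We have $|s_\gamma|\le2$. For any set $\mathcal E$ of such labels and any integers $k_\gamma\ge1$ with sum $\kappa$,
\[
\Big|\E\prod_{\gamma\in\mathcal E}s_\gamma^{k_\gamma}-\prod_{\gamma\in\mathcal E}\E\sigma^{k_\gamma}\Big|\le C^\kappa p^{-1/2}.
\]
\end{prop}

We use three results from \cite{Ka12}. They concern semisimple perverse sheaves $\mathcal M$ on $\mathbb G_m/\F_p$ that are pure of weight zero and have no Kummer sheaf as a geometric constituent.

\begin{itemize}
\item[(K1)] (Chapters 2--6.) Under middle convolution, $\mathcal M$ generates a Tannakian category with reductive groups $G_{\rm geom}\lhd G_{\rm arith}$. The dimension of an object is its Euler characteristic. Call a character $\chi$ of a finite extension $\F$ of $\F_p$ good if $\bar\chi$ does not occur in the local monodromy at $0$ or $\infty$. Each good $\chi$ defines an element $\theta_\chi$ of a compact subgroup of $G_{\rm arith}$. Each representation $\Lambda$ of $G_{\rm arith}$ corresponds to an object of weight zero, whose trace function $t_\Lambda$ satisfies $\Tr\Lambda(\theta_\chi)=\sum_{w\in\F^\times}\chi(w)t_\Lambda(w)$.
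\item[(K2)] (Corollary 8.3.) If $\mathcal M$ is geometrically irreducible and is not geometrically isomorphic to any of its nontrivial multiplicative translates, then $G^0_{\rm geom}$ acts irreducibly.
\item[(K3)] (Chapter 28.) Generic ranks satisfy $\rk(\mathcal M*\mathcal M')\le\rk\mathcal M\dim\mathcal M'+\rk\mathcal M'\dim\mathcal M$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{moments}]
Let $z'=g^{-1}z$ and $\nu=z'_1z'_2$. Then $\nu$ is a fixed nonzero multiple of $Q(z)$. The operators $T(\pm z)$ have the same matrix elements between odd functions. Rescaling the summation variable by $z_1'$ gives
\begin{equation}\label{phase}
s_\gamma=\bar\zeta_{\chi\rho_i}\zeta_{\chi\rho_j}\,(\bar\rho_i\rho_j)(z_1')\,S_\gamma(\chi),
\end{equation}
where, with the substitution $x=1/(1-w)$,
\begin{align*}
S_\gamma(\chi)&=p^{-1/2}\sum_{x\ne0,1}\overline{\chi\rho_i}(x)\,(\chi\rho_j)(x-1)\,\e_p\big(\nu(x-\tfrac12)\big)\\
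&=p^{-1/2}\sum_{w\ne0,1}\chi(w)\rho_j(w)\,(\rho_i\bar\rho_j)(1-w)\,\e_p\Big(\frac\nu2\,\frac{1+w}{1-w}\Big).
\end{align*}
Up to sign, this is the Mellin transform of a weight zero object $\mathcal M_\gamma$ of generic rank one. It is tame at $0$ and $\infty$. Its only singularity in $\mathbb G_m$ is $w=1$, where the Swan conductor is $1$. Hence it has dimension $2$, and $|S_\gamma|\le2$ by Weil's bound. Its only bad characters are $\bar\rho_i$ and $\bar\rho_j$, so every odd character is good. A nontrivial translation moves the singularity. By (K2), the geometric group of $\mathcal M_\gamma$ therefore contains $SL_2$.

\emph{The joint group.} We claim that the geometric group of $\bigoplus_{\mathcal E}\mathcal M_\gamma$ contains $SL_2^{\mathcal E}$. Its derived Lie algebra surjects onto each factor $\mathfrak{sl}_2$. If the claim fails, the Goursat--Ribet lemma gives $\gamma\ne\gamma'$ for which its image in $\mathfrak{sl}_2\oplus\mathfrak{sl}_2$ is the graph of an isomorphism. This graph is normalized by $G_{\rm arith}$, so the two adjoint representations of $G_{\rm arith}$ are isomorphic. Thus $|S_\gamma(\chi)|=|S_{\gamma'}(\chi)|$ for all but at most four characters of each finite extension $\F$. Here $\rho_i$ and $\e_p$ are extended by the norm and the trace.

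Expand $|S_\gamma|^2$ as a sum over $(x,y)$. For $x\ne y$, substitute $w_1=y/x$ and $w_2=(x-1)/(y-1)$. This gives
\[
|S_\gamma(\chi)|^2=1-\frac2{|\F|}+\frac1{|\F|}\sum_{\substack{w_1,w_2\ne0,1\\ w_1w_2\ne1}}\chi(w_1w_2)\rho_i(w_1)\rho_j(w_2)\,\e_p\Big(\nu\frac{(1-w_1)(1-w_2)}{1-w_1w_2}\Big).
\]
For $w\ne1$, the coefficient of $\chi(w)$ is $(\mathcal K_\gamma(w)+O(1))/|\F|$, where
\begin{gather*}
\mathcal K_\gamma(w)=\e_p\Big(\nu\frac{1+w}{1-w}\Big)\,(\rho_i\rho_j)\Big(\frac{w-1}\nu\Big)\,\mathrm{Kl}\Big(\frac{\nu^2w}{(1-w)^2}\Big),\\
\mathrm{Kl}(y)=\sum_{y_1y_2=y}\rho_i(y_1)\rho_j(y_2)\e_p(y_1+y_2).
\end{gather*}
Fourier inversion gives $\mathcal K_\gamma-\mathcal K_{\gamma'}=O(1)$, uniformly over all $\F$.

The Kloosterman sheaf is lisse of rank two and pure of weight one on $\mathbb G_m$. It is tame at $0$ with characters $\rho_i,\rho_j$, and its determinant is tame \cite[Chs.~4, 7]{Ka88}. So $-\mathcal K_\gamma$ and $-\mathcal K_{\gamma'}$ are trace functions of pure weight one sheaves on $\mathbb G_m\setminus\{1\}$. At each point, the Frobenius eigenvalues have modulus greater than one, and the difference of their power sums is bounded. The eigenvalues therefore coincide. By Chebotarev's theorem, the two sheaves have the same semisimplification. The local monodromy at $0$ gives $\{i,j\}=\{i',j'\}$, and the wild part of the determinant at $1$ gives $\nu=\nu'$. Hence $\gamma=\gamma'$, which proves the claim.

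\emph{The moments.} Let $\Lambda$ be a summand, without $SL_2^{\mathcal E}$-invariants, of a tensor product of $\kappa$ standard representations or their duals. The corresponding object has no punctual constituent, because geometrically irreducible punctual objects have dimension one. It is thus a shifted middle extension of weight $-1$. By (K3), its generic rank is at most $\kappa2^{\kappa-1}$. Averaging over odd characters, we get
\begin{equation}\label{avg}
|\E\Tr\Lambda(\theta_\chi)|=|t_\Lambda(1)-t_\Lambda(-1)|\le\kappa2^\kappa p^{-1/2}.
\end{equation}

If all $k_\gamma$ are even, the monomial equals $\prod|S_\gamma|^{k_\gamma}$. This is the trace of a representation of $PGL_2^{\mathcal E}$ whose invariants have dimension $\prod\E\sigma^{k_\gamma}$, and \eqref{avg} applies to their complement.

Suppose now that some $k_\gamma$ is odd. Consider the multigraph with $k_\gamma$ edges $\{i,j\}$ for each $\gamma$. If a vertex has odd degree, the expectation vanishes because of the random signs. Otherwise, orient the edges so that in-degrees equal out-degrees. Use \eqref{phase} or its conjugate for each edge, according to its orientation. The factors $\zeta$ cancel. What remains is a unimodular constant times a product of the $S_\gamma$ and $\bar S_\gamma$. Since some $k_\gamma$ is odd, this product is the trace of a representation without $SL_2^{\mathcal E}$-invariants, and \eqref{avg} applies.
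\end{proof}

\begin{lem}\label{coupling}
If $|\mathcal E|\le(\log p)^{1/6}$, then $(s_\gamma)_{\mathcal E}$ can be coupled with independent copies $(\sigma_\gamma)_{\mathcal E}$ of $\sigma$ so that $\E\sum_\gamma|s_\gamma-\sigma_\gamma|\le C(\log p)^{-1/6}$.
\end{lem}

\begin{proof}
By Kantorovich duality, it suffices to compare the expectations of a function $\Psi$ on $[-2,2]^{\mathcal E}$ that vanishes at $0$ and is $1$-Lipschitz for the $\ell^1$ distance. Take its Bernstein polynomial of degree $d=\lceil(\log p)^{2/3}\rceil$ in each variable. This polynomial is within $C|\mathcal E|d^{-1/2}$ of $\Psi$, and the absolute values of its coefficients sum to at most $C^{|\mathcal E|d}$. By Proposition \ref{moments}, its two expectations differ by at most $C^{|\mathcal E|d}p^{-1/2}\le p^{-1/3}$.
\end{proof}

Expand the indicator of $\{|x|\le\lfloor Nt\rfloor\}\subset\F_p$ in a Fourier series. With $t'=(2\lfloor Nt\rfloor+1)/p$, we find
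\begin{equation}\label{fourier}
\sqrt{1+\delta_{k\ell}}\,X_{k,\ell}(t)=\sum_{m=1}^N\mathsf a_m\sin(\pi mt')\langle u_k,B_{(0,m)}u_\ell\rangle+O(N^{-1/2}),
\end{equation}
where $\mathsf a_m=(\sqrt{Np}\,\sin(\pi m/p))^{-1}$. We have $\mathsf a_m\le1/m$, and $\mathsf a_m\to\sqrt2/(\pi m)$ for fixed $m$. To control the tail of the series, set
\[
\omega_M(i,j)=\sup_t\Big|\sum_{M<m\le N}\mathsf a_m\sin(\pi mt)(B_{(0,m)})_{ij}\Big|.
\]

\begin{lem}\label{tail}
For $1\le M\le(\log p)^{28}$ and all $i,j$, we have $\E\,\omega_M(i,j)^4\le C/M$.
\end{lem}

\begin{proof}
Let $P(t)$ be the part of the sum with $M'<m\le2M'$. Nikolskii's inequality gives $\|P\|_\infty^4\le CM'\int_0^2P^4$. Only the $O(M'^3)$ quadruples with $m_1\pm m_2\pm m_3\pm m_4=0$ contribute to the integral. Of these, $O(M'^2)$ are equal in pairs. The others have expectation $O(p^{-1/2})$ by Proposition \ref{moments}, since the values $-bm^2$ are distinct for $1\le m\le N$. Thus $\E\|P\|_\infty^4\le C(1/M'+p^{-1/2})$. Now sum the $L^4$ norms over $M'=M,2M,4M,\dots$
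\end{proof}

\subsection{The dynamics up to the Heisenberg time}

Set
\[
L=N/r,\qquad K=\lfloor(\log p)^{1/50}\rfloor,\qquad R=K^{1/50},\qquad\text{so that}\quad\tau\le2R^{1/40}.
\]
For a matrix $G$, write $\|G\|_s=(N^{-1}\Tr|G|^s)^{1/s}$, and let $\|G\|$ be the operator norm. Put $G(n)=U_0^{-n}GU_0^n$, which is $L$-periodic in $n$. Let $G^{[R]}$ be obtained from $G$ by deleting the entries with $|d_i-d_j|>R$.

\begin{prop}\label{dyn}
For $1\le n\le L$ and $1\le m\le N$,
\begin{align}
\|U^n-U_0^n\|_2^2&\le C\tau^2n/N,\label{d1}\\
\big\|U^n-\big(U_0\,\e(\tau F^{[K]}/\sqrt N)\big)^n\big\|_2^2&\le C\tau^3K^{-1/6},\label{d2}\\
\Big\|\frac1N\sum_{n'=0}^{n-1}U^{-n'}\big(B_{(0,m)}-B_{(0,m)}^{[R]}\big)U^{n'}\Big\|_1&\le C\tau^{3/2}R^{-1/10}.\label{d3}
\end{align}
\end{prop}

\begin{proof}
\emph{Fourth moment bounds.} Let each of $G,G'$ be $F$ or $N^{-1/2}B_{(0,m)}$. For functions $\phi$ on $\Z/L\Z$ and $\Psi$ on $(\Z/L\Z)^2$, we claim that
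\begin{equation}\label{sidon}
\Big\|\sum_n\phi_nG(n)\Big\|_4\le C\|\phi\|_{\ell^2},\qquad
\Big\|\sum_{n,n'}\Psi_{nn'}[G(n),G'(n')]\Big\|_2\le C\|\Psi\|_{\ell^2}.
\end{equation}
It suffices to prove this on $\ell^2(\F_p)$, for $G=T(z)$ and $G'=T(z')$ with $Q(z)Q(z')\ne0$ and with sums over $0\le n<L$. The points $A^{-n}z$ are distinct and lie on the conic $Q=Q(z)$.

As in \cite{KR05}, a vector $z''\ne0$ has at most two representations $A^{-n}z+A^{-n'}z'$. Indeed, subtracting the equations of the two conics confines $A^{-n}z$ to a line. Pairs with $z''=0$ commute. The second bound now follows from the orthogonality of the $T(z'')$. For the first, use $\|Y\|_4^2=\|YY^*\|_2$; the terms with $z''=0$ then contribute $\|\phi\|_{\ell^2}^2$.

We have $\sum\phi_nG^{[R]}(n)=\sum(\Pi_R\phi)_nG(n)$, where $\Pi_R$ is the orthogonal projection of $\ell^2(\Z/L\Z)$ onto frequencies of size at most $R/r$. So \eqref{sidon} also holds for truncated matrices. For any interval $I$,
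\begin{equation}\label{proj}
\|(1-\Pi_R)1_I\|^2_{\ell^2}\le CN/R.
\end{equation}
The same statements hold with $K$ in place of $R$.

\emph{Second order expansion.} Let $\xi_n=2\pi i\tau N^{-1/2}F(n)$. For an interval $I\subset[0,L)$ of integers, put $\theta=\tau^2|I|/N$ and
\[
\Gamma_I=\prod_{n\in I}e^{\xi_n},\qquad Y_I=\sum_{n\in I}\xi_n,\qquad
\mathbb A_I=\frac12\sum_{\substack{n,n'\in I\\ n<n'}}[\xi_{n'},\xi_n],\qquad\Phi_I=e^{Y_I}e^{\mathbb A_I}.
\]
In the product, later factors stand on the left. Both $\Gamma_I$ and $\Phi_I$ are unitary, and
\begin{equation}\label{inter}
U^n=U_0^n\,e^{\xi_n/2}\,\Gamma_{[0,n)}\,e^{-\xi_0/2}.
\end{equation}
By \eqref{sidon}, $\|Y_I\|_4\le C\theta^{1/2}$ and $\|\mathbb A_I\|_2\le C\theta$. We claim that, for $\theta\le1$,
\begin{equation}\label{sew}
\|\Gamma_I-\Phi_I\|_1\le C_1\theta^{3/2}.
\end{equation}

If $|I|=1$, then $\Gamma_I=\Phi_I$. Otherwise split $I$ into consecutive intervals $I_1<I_2$ of length at most $\frac23|I|$, and use the subscripts $1,2$ for them. Then $Y_I=Y_1+Y_2$ and $\mathbb A_I=\mathbb A_1+\mathbb A_2+\frac12[Y_2,Y_1]$. On each of the three intervals, the functional calculus gives
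\[
\|e^Y-1\|_4^2+\|e^Y-1-Y\|_2+\|e^{\mathbb A}-1\|_2\le C\theta,\qquad
\|e^Y-1-Y-\tfrac12Y^2\|_1+\|e^{\mathbb A}-1-\mathbb A\|_1\le C\theta^{3/2}.
\]
Write each exponential as $1$ plus a matrix of operator norm at most $2$, expand, and apply H\"older's inequality. Both $\Phi_I$ and $\Phi_2\Phi_1$ equal $1+Y_I+\frac12Y_I^2+\mathbb A_I$, up to an error $C\theta^{3/2}$ in $\|\cdot\|_1$. Since $\Gamma_I=\Gamma_2\Gamma_1$, unitarity and induction give
\[
\|\Gamma_I-\Phi_I\|_1\le C_1(\theta_1^{3/2}+\theta_2^{3/2})+C\theta^{3/2}\le\big(\sqrt{2/3}\,C_1+C\big)\theta^{3/2}.
\]
This proves \eqref{sew} for $C_1$ large.

Put $\Delta_I=\Gamma_I-1$. Interpolating \eqref{sew} with $\|\Gamma_I-\Phi_I\|\le2$, we get
\begin{equation}\label{delta}
\|\Delta_I\|_2\le C\theta^{1/2},\qquad\|\Delta_I-Y_I\|_2+\|\Delta_I\|_4^2\le C\theta^{3/4}.
\end{equation}
Together with \eqref{inter}, this gives \eqref{d1}, which is trivial when $\theta>1$.

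\emph{Proof of \eqref{d2}.} The estimate \eqref{sew} also holds with $F^{[K]}$ in place of $F$. By \eqref{sidon} and \eqref{proj}, applied in each time variable separately, this replacement changes $Y_I$ and $\mathbb A_I$ by at most $C\tau^2K^{-1/2}$ in $\|\cdot\|_2$. It therefore changes $\Phi_I$ by at most $C\tau^2K^{-1/2}$. Cut $[0,n)$ into $O(K^{1/3})$ intervals of length at most $NK^{-1/3}$. On each of them, the two propagators differ by at most $C\tau^3K^{-1/2}$ in $\|\cdot\|_1$. Sum these errors, and use \eqref{inter} and the bound $\|G\|_2^2\le\|G\|\|G\|_1$.

\emph{Proof of \eqref{d3}.} Let $Z(n)=N^{-1}(B_{(0,m)}-B^{[R]}_{(0,m)})(n)$. For an interval $I$ starting at $n_0$, put $\eta=|I|/N$ and
\begin{gather*}
J_I=\sum_{n\in I}\Gamma_{[n_0,n)}^*e^{-\xi_n/2}Z(n)e^{\xi_n/2}\Gamma_{[n_0,n)},\qquad Z_I=\sum_{n\in I}Z(n),\\
\mathbb B_I=\sum_{\substack{n,n'\in I\\ n<n'}}[Z(n'),\xi_n]+\frac12\sum_{n\in I}[Z(n),\xi_n].
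\end{gather*}
By \eqref{inter}, the left side of \eqref{d3} is $\|J_{[0,n)}\|_1$. By \eqref{sidon}, $\|Z_I\|_2\le C\eta^{1/2}$ and $\|\mathbb B_I\|_2\le C\eta^{1/2}\theta^{1/2}$.

Let $\mathcal R_I=J_I-Z_I-\mathbb B_I$, and suppose $\theta\le1$. If $|I|=1$, then $\|\mathcal R_I\|_1\le C\eta^{1/2}\theta$. For a splitting as above, $J_I=J_1+\Gamma_1^*J_2\Gamma_1$ and $\mathbb B_I=\mathbb B_1+\mathbb B_2+[Z_2,Y_1]$. Hence
\[
\mathcal R_I-\mathcal R_1-\Gamma_1^*\mathcal R_2\Gamma_1
=Z_2(\Delta_1-Y_1)+(\Delta_1-Y_1)^*Z_2+\Delta_1^*Z_2\Delta_1+(\Gamma_1^*\mathbb B_2\Gamma_1-\mathbb B_2).
\]
By \eqref{delta}, the right side is at most $C\eta^{1/2}\theta^{3/4}=C\tau^{3/2}\eta^{5/4}$ in $\|\cdot\|_1$. Since $5/4>1$, the same induction gives $\|\mathcal R_I\|_1\le C\tau^{3/2}\eta^{5/4}$.

On the other hand, \eqref{sidon} and \eqref{proj} give $\|Z_I\|_2+\|\mathbb B_I\|_2\le C\tau R^{-1/2}$. So $\|J_I\|_1\le C\tau^{3/2}R^{-1/2}$ when $\eta\le R^{-2/5}$. Summing over $O(R^{2/5})$ such intervals proves \eqref{d3}.
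\end{proof}

These estimates control eigenvectors as follows. Let $U',U''$ be unitaries with eigenpairs $(\e(y'_k/N),v'_k)$ and $(\e(y''_l/N),v''_l)$. Expand $\|U'^n-U''^n\|_2^2$ in the two bases and average over $n\le N/\varrho$. For $r\le\varrho\le N$, this gives
\begin{equation}\label{overlap}
\frac1N\sum_{k,l}|\langle v_k',v_l''\rangle|^2\min\Big(1,\frac{|y_k'-y_l''|^2}{\varrho^2}\Big)\le C\max_{1\le n\le N/\varrho}\|U'^n-U''^n\|_2^2 .
\end{equation}
Apply this to $U$ and $U_0$, use \eqref{d1}, and sum over dyadic $\varrho$. We obtain
\begin{equation}\label{half}
\frac1N\sum_k\mathcal N_k\le C\tau^2\log p,\qquad\text{where}\quad\mathcal N_k=\sum_i(1+|d_i-x_k|)\,u_k(i)^2 .
\end{equation}

\subsection{Coupling with a random band matrix}

Cut $\{0,\dots,N-1\}$ into consecutive blocks of $K^3$ indices and a shorter remainder. Take
\[
\mathcal Z=\{(m,0):1\le m\le m_0\}\cup\{(0,m):1\le m\le K\}.
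\]
Since $bc=a^2-1>0$, the values $Q(z)$ are distinct integers of size $O(K^2)$. They are thus distinct modulo $p$. This is where we use that the kick acts in momentum and the observable in position.

Apply Lemma \ref{coupling} to the $O(K^7)$ entries in each block. For each block we get independent symmetric matrices $(\Sigma_z)_{z\in\mathcal Z}$ with independent semicircular entries, coupled with the restrictions of the $B_z$. We will not need independence between different blocks.

Let $W$ be the block diagonal matrix that vanishes on the remainder and equals $\frac{\sqrt{Np}}{p-1}\sum_mf_m\Sigma^{[K]}_{(m,0)}$ on each block. Put
\[
H=D+\tau W .
\]
Counting the entries that cross block boundaries, we get $\E\|\sqrt NF^{[K]}-W\|_2^2\le C/K$. Moreover,
\[
\|U_0\,\e(\tau W/N)-\e(H/N)\|\le C\tau N^{-2}\|[D,W]\|\le C\tau K^2N^{-2}.
\]
Telescoping and \eqref{d2} therefore give
\begin{equation}\label{close}
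\E\max_{n\le L}\|U^n-\e(nH/N)\|_2^2\le CK^{-1/7}.
\end{equation}

Let $(y_l,v_l)$ be the real eigenpairs of $H$, in increasing order within each block. We choose them as functions of that block of $W$ only. Call $v_l$ \emph{localized} if $\sum_{|d_i-y_l|>\tau^3}v_l(i)^2\le\tau^{-1/2}$, and \emph{flat} if $\max_iv_l(i)^2\le\tau^{-1/2}$. The next lemma uses the minor arguments of \cite{ESY,NTV}.

\begin{lem}\label{band}
In each block, the expected number of localized $v_l$ that are not flat, or that satisfy $y_{l+1}-y_l<\tau^{-5}$, is $o(K^3)$.
\end{lem}

\begin{proof}
We work within one block. Let $H^{(i)}$ and $W^{(i)}$ be the minors without the index $i$. Let $w_i$ be the $i$th column of $W$ without its diagonal entry; it is independent of the minors. If $\mathcal V$ is spanned by eigenvectors of $H^{(i)}$ with eigenvalues within $\delta$ of $y_l$, the eigenvalue equation gives
\begin{equation}\label{minor}
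\tau\,|v_l(i)|\,\|P_{\mathcal V}w_i\|\le\delta ,
\end{equation}
where $P_{\mathcal V}$ is the orthogonal projection.

By the matrix Bernstein inequality, $\|W\|\le C\sqrt{K\log K}$ with probability $1-o(1)$. When we use the $i$th minor, we may thus restrict to the event $\tau\|W^{(i)}\|\le K/4$. Suppose that $\mathcal V$ is determined by $H^{(i)}$, has dimension $d\le8$, and has its eigenvalues within $3\tau^3$ of $d_i$. A unit vector $v\in\mathcal V$ then satisfies $\|(D-d_i)v\|\le K/2$. So it has mass at least $3/4$ on $\{j:|d_j-d_i|\le K\}$.

On this set, the coordinates of $w_i$ are independent and have bounded densities. An orthogonal projection of rank $d$ of such a vector has density at most $C^d$ \cite[Theorem 1.1]{RV}. Therefore
\begin{equation}\label{ball}
\mathbb P\big(\|P_{\mathcal V}w_i\|\le\varepsilon\mid H^{(i)}\big)\le C\varepsilon^d .
\end{equation}

Suppose that $v_l$ is localized and $y_{l+1}-y_l<\tau^{-5}$. Some $i$ with $|d_i-y_l|\le\tau^3$ has $|v_l(i)|\ge\tau^{-3/2}/C$. By interlacing, the $l$th eigenvalue $y_l^{(i)}$ of $H^{(i)}$ lies in $[y_l,y_{l+1}]$. By \eqref{minor}, its eigenvector has overlap at most $C\tau^{-9/2}$ with $w_i$. Again by interlacing, there are at most $C\tau^3K^3$ pairs $(i,l)$ with $|y_l^{(i)}-d_i|\le2\tau^3$. By \eqref{ball}, the expected number of such $l$ is $O(\tau^{-3/2}K^3)$.

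We turn to flatness. The spectrum of the block has length $O(K^3)$, so all but $o(K^3)$ indices satisfy $y_{l+8}-y_l\le\tau^{1/4}$. Suppose that such a $v_l$ is localized and $v_l(i)^2>\tau^{-1/2}$. Then $|d_i-y_l|\le\tau^3$. Put $y=\lfloor y_l\rfloor$. The minor $H^{(i)}$ has at least eight eigenvalues in $[y,y+2\tau^{1/4}]$; let $\mathcal V$ correspond to the first eight. By \eqref{minor}, $\|P_{\mathcal V}w_i\|\le2\tau^{-1/2}$.

For given $(i,y)$, this has probability $O(\tau^{-4})$ by \eqref{ball}. For each $i$ there are $O(\tau^3)$ values of $y$, and at most $\tau^{1/2}$ indices $l$ with $v_l(i)^2>\tau^{-1/2}$. The expected count is thus $O(\tau^{-1/2}K^3)$.
\end{proof}

We say that a property holds for \emph{most} indices if the expected number of exceptions is $o(N)$.

\begin{prop}\label{match}
There is an injective map $\pi$, defined for most $k$, with the following properties. The vectors $v_{\pi(k)+\alpha}$, $0\le\alpha\le q$, are consecutive eigenvectors of one block. They are localized and flat. For suitable signs,
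\[
\|u_{k+\alpha}\pm v_{\pi(k)+\alpha}\|\le2K^{-1/18},\qquad|x_{k+\alpha}-y_{\pi(k)+\alpha}|\le\tau^{-5}.
\]
\end{prop}

\begin{proof}
Apply \eqref{overlap} to $\e(H/N)$ and $U_0$ with $\varrho=\tau^3$. By \eqref{d1} and \eqref{close}, most $v_l$ are localized. Since $\tau\|W\|\le C\tau K$, Weyl's inequality shows that most $y_l$ are at distance more than one from the intervals spanned by the spectra of the other blocks and of the remainder. By Lemma \ref{band}, most $v_l$ are flat, and most $y_l$ are \emph{isolated}, meaning at distance at least $\tau^{-5}$ from all other eigenvalues of $H$.

The matrix $P_{kl}=\langle u_k,v_l\rangle^2$ is doubly stochastic. By \eqref{overlap} with $\varrho=r$ and \eqref{close}, most $k$ satisfy $\sum_lP_{kl}\min(1,|x_k-y_l|^2)\le K^{-1/8}$. Such a row has mass at most $K^{-1/9}$ on $\{l:|x_k-y_l|\ge\tau^{-5}/3\}$.

If an isolated $y_l$ lies within $\tau^{-5}/3$ of $x_k$, then $P_{kl}\ge1-K^{-1/9}$, and we set $\pi(k)=l$. Otherwise, at least half the mass of the row lies on eigenvalues that are not isolated. The expected number of such rows is $o(N)$, since columns sum to one.

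The map $\pi$ is injective and preserves the cyclic order. Suppose that $\pi(k+1)$ is defined but is not the successor of $\pi(k)$. Then that successor is outside the image of $\pi$. Hence $\pi(k+1)=\pi(k)+1$ for most $k$. It remains to discard the indices within $q$ of an exception.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{main}]
Write $k'=k+\alpha$ and $k''=k+\beta$. By \eqref{fourier}, it suffices to study the continuous processes
\[
\sum_{m\le N}\mathsf a_m\sin(\pi mt)\langle u_{k'},B_{(0,m)}u_{k''}\rangle .
\]
The mean spacing of the $x_k$ is one, so we may assume that $|x_{k'}-x_{k''}|\le\tau$. We make four replacements. Each changes the process by $o(1)$ in probability, uniformly in $t$.

\emph{Step 1: removing the modes $m>M:=(\log p)^{28}$.} By Cauchy--Schwarz, their contribution is at most
\[
\big(\mathcal N_{k'}(\tau+\mathcal N_{k''})\,\Omega(x_{k'})\big)^{1/2},\qquad
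\Omega(x)=\sum_{i,j}\frac{\omega_M(i,j)^2}{(1+|d_i-x|)(1+|d_j-x|)}.
\]
Averaging $\Omega(d_i)$ over $i$ amounts to averaging $\Omega(0)$ over $\chi$. By Lemma \ref{tail}, this average is at most $C(\log p)^2M^{-1/2}=C(\log p)^{-12}$.

Given $k$, pick an index $i$ with probability $u_{k'}(i)^2$. Then $i$ is uniform. By \eqref{half} and Markov's inequality, with probability $1-o(1)$,
\[
\Omega(d_i)\le(\log p)^{-11},\qquad\max\big(1+|d_i-x_{k'}|,\ \mathcal N_{k'},\ \mathcal N_{k''}\big)\le(\log p)^2 .
\]
Since $\Omega(x_{k'})\le(1+|d_i-x_{k'}|)^2\Omega(d_i)$, the contribution is $O((\log p)^{-3/2})$.

\emph{Step 2: replacing $B_{(0,m)}$ by $B^{[R]}_{(0,m)}$.} Let $J$ be the matrix in \eqref{d3} with $n=\lfloor N/(10\tau)\rfloor$. Since $|x_{k'}-x_{k''}|\le\tau$, we have $|\sum_{n'<n}\e(n'(x_{k''}-x_{k'})/N)|\ge n/2$. Thus
\[
|\langle u_{k'},(B_{(0,m)}-B^{[R]}_{(0,m)})u_{k''}\rangle|\le C\tau|\langle u_{k'},Ju_{k''}\rangle| .
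\]
The average of $|\langle u_{k'},Ju_{k''}\rangle|$ over $k$ is at most $\|J\|_1$. The expected total error is therefore at most $C\tau^{5/2}R^{-1/10}\log M=o(1)$.

\emph{Step 3: removing the modes $K<m\le M$.} We have $\sum_k|u_{k'}(i)u_{k''}(j)|\le1$. By Lemma \ref{tail}, the expected error is at most
\[
\frac1N\sum_{|d_i-d_j|\le R}\E\big(\omega_K(i,j)+\omega_M(i,j)\big)\le CRK^{-1/4}=o(1).
\]

\emph{Step 4: passing to the random model.} The remaining observable has operator norm $O(R\log K)=o(K^{1/18})$. By Proposition \ref{match}, we may replace $u_{k+\alpha}$ by $\pm v_{\pi(k)+\alpha}$, where the signs are independent and uniform.

The map $\pi$ is injective and defined for most $k$. Hence $\pi(k)$ agrees, with probability $1-o(1)$, with an index $l$ that consists of a uniform block and a uniform position in it, chosen independently of all the matrices. By Lemma \ref{coupling}, we may then replace $B_{(0,m)}$ by the matrix $\Sigma_{(0,m)}$ of that block. We are left with
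\begin{equation}\label{final}
\sum_{m\le K}\mathsf a_m\sin(\pi mt)\,\eta_m^{\alpha\beta},\qquad
\eta_m^{\alpha\beta}=\langle v_{l+\alpha},\Sigma^{[R]}_{(0,m)}v_{l+\beta}\rangle ,
\end{equation}
where the signs have been absorbed into the vectors.

\emph{The limit.} The vectors $v_{l+\alpha}$ are independent of the matrices $\Sigma_{(0,m)}$ of their block. We condition on these vectors. With probability $1-o(1)$, they are flat and localized, and their eigenvalues are within $2\tau$ of each other.

Since $\tau^3=o(R)$, removing the truncation $[R]$ changes $\eta_m^{\alpha\beta}$ by $o(1)$ in conditional $L^2$. Without the truncation, the covariance of $\eta_m^{\alpha\beta}$ and $\eta_m^{\alpha'\beta'}$ is
\[
\delta_{\alpha\alpha'}\delta_{\beta\beta'}+\delta_{\alpha\beta'}\delta_{\beta\alpha'}-\sum_iv_{l+\alpha}(i)v_{l+\beta}(i)v_{l+\alpha'}(i)v_{l+\beta'}(i).
\]
By flatness, the last sum is $O(\tau^{-1/2})$. Also, $\eta_m^{\alpha\beta}$ is a sum of independent centered terms of size $O(\tau^{-1/2})$. By Lindeberg's theorem, the variables $\eta_m^{\alpha\beta}/\sqrt{1+\delta_{\alpha\beta}}$, for $\alpha\le\beta$ and $m\le m_1$ with $m_1$ fixed, converge to independent standard Gaussians $g_m^{\alpha\beta}$.

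Conditionally, the $\eta_m^{\alpha\beta}$ are independent in $m$, centered, and have bounded fourth moments. The proof of Lemma \ref{tail} then bounds the expected supremum of the part $m>m_1$ of \eqref{final} by $Cm_1^{-1/4}$. It follows that \eqref{final}, divided by $\sqrt{1+\delta_{\alpha\beta}}$, converges in $C[0,1]$ to
\[
\sum_{m\ge1}\frac{\sqrt2\sin(\pi mt)}{\pi m}\,g_m^{\alpha\beta},
\]
jointly in $\alpha\le\beta$. These are the Karhunen--Lo\`eve expansions of independent Brownian bridges.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By summation by parts, the left side equals $-\int_{[0,1)}X_{k+\alpha,k+\beta}\,\mathrm dh$. The limits in Theorem \ref{main} are continuous, so Skorokhod's representation theorem makes the convergence uniform in $t$. It is then uniform in $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{value}]
View $\psi_\chi$ as a unit vector of $\ell^2(\F_p)$. We first show that, for distinct odd characters $\chi_j$ and exponents $k_j$ with sum $\kappa$,
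\begin{equation}\label{vm}
\frac1p\sum_{x\in\F_p}\prod_j\big(\sqrt{p-1}\,\psi_{\chi_j}(x)\big)^{k_j}=\prod_j\E\sigma^{k_j}+O_\kappa(p^{-1/2}).
\end{equation}
The case of a single character is the result of Katz used in \cite{KR01}.

Up to a unimodular constant, $\sqrt{p-1}\,\psi_\chi$ is the trace function of a sheaf $\mathcal G_\chi$. This sheaf is a rescaled and twisted Fourier transform of the rank one sheaf attached to $\chi(y)\e_p(g_{11}y^2/(2g_{12}))$. By the theory of the Fourier transform and stationary phase \cite[Ch.~7]{Ka90}, $\mathcal G_\chi$ is lisse of rank two on $\mathbb A^1$, geometrically irreducible and pure of weight zero. At infinity it is the sum of the characters attached to
\[
\bar\chi(x)\e_p(\mu x^2)\quad\text{and}\quad\chi(x)\e_p(-\mu x^2),\qquad\mu=g_{22}/(2g_{12})\neq0 .
\]
Here we used $g_{11}g_{22}=1/2$.

The geometric monodromy group is thus an irreducible subgroup of $SL_2$. It has no nontrivial finite quotient of order prime to $p$, since $\mathbb A^1$ has no nontrivial connected tame cover. A proper irreducible closed subgroup of $SL_2$ has a quotient of order $2$, or has order $24$, $48$ or $120$. So the group is $SL_2$ for $p\ge7$.

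If $\mathcal G_\chi\simeq\mathcal G_{\chi'}\otimes\mathcal L$ geometrically, then $\mathcal L$ has order at most two and is trivial. The behavior at infinity then gives $\chi=\chi'$. By the Goursat--Ribet lemma, the joint monodromy group is a product of copies of $SL_2$. The ranks and Swan conductors of the tensor products are bounded in terms of $\kappa$, so Deligne's theorem \cite{De} gives \eqref{vm}. As before, there are no invariants if some $k_j$ is odd, and otherwise we may replace each factor by its absolute value.

Now let $v$ be a flat real unit vector supported on one block. By \eqref{vm}, the $\kappa$th moment in $x$ of $\sqrt{p-1}\sum_iv(i)\psi_{\chi\rho_i}(x)$ is
\[
\E\Big(\sum_iv(i)\sigma_i\Big)^\kappa+O_\kappa(K^{3\kappa}p^{-1/2}),
\]
with independent $\sigma_i$. This converges to the Gaussian moment, uniformly in $v$. By Proposition \ref{match}, for some realization of the auxiliary randomness, all but $o(N)$ of the $u_k$ are within $o(1)$ of such a vector in $\ell^2$. An error of this size does not change the limiting distribution of the entries.
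\end{proof}

\begin{proof}[Proof of Proposition \ref{primes}]
Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the fundamental units of three distinct real quadratic fields. They are multiplicatively independent. Let $v$ be $16$ times the product of the discriminants. Primes $p\equiv-1\pmod v$ split in all three fields. By \cite[Lemma 1]{HB86}, there are $\alpha>1/4$ and $\delta>0$ such that $\gg x/\log^2x$ of these primes $p\le x$ have the following property: either $N$ is prime, or $N=p_1p_2$ with $p_1,p_2$ prime and $N^\alpha\le p_1\le N^{1/2-\delta}$.

Fix a prime above $p$ in the compositum. Any $j$ of the three units generate a subgroup of order at most $y$ in $\F_p^\times/\{\pm1\}$ for only $O(y^{1+1/j})$ primes $p$. Indeed, by the pigeonhole principle, $p$ then divides the norm of one of $O(y)$ nonzero integers $\prod\varepsilon_i^{2n_i}-1$ with $|n_i|\le y^{1/j}$. Each such norm has $O(y^{1/j})$ prime factors.

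Suppose that no $\varepsilon_i$ generates $\F_p^\times/\{\pm1\}$. Then either one of them has order at most $x^{1/2-\delta}$, or together they generate a group of order $p_2\le x^{1-\alpha}$. This occurs for $O(x^{1-2\delta}+x^{4(1-\alpha)/3})=o(x/\log^2x)$ primes. So one of the three units is a generator for infinitely many split primes. If $\lambda=\pm\varepsilon_i^n$, then $r\le|n|$ along these primes. Hence no three fields can all be exceptional.
\end{proof}

\section{Examples of limiting processes}\label{ex}

The first two examples are under the assumptions of Theorem \ref{main}.

\paragraph{A single observable.} Identify $h$ with the even function $h(2|x|)$ of the position $x\in[-\frac12,\frac12]$. For $n\ne0$, the matrix $A^n$ moves every nonzero Fourier mode of $h$ off the coordinate axis. The classical variance $\sum_{n\in\Z}\mathrm{Cov}(h,h\circ A^n)$ is thus $\mathrm{Var}(h)$. Corollary \ref{cor} gives
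\[
\sqrt N\langle u_k,\mathring hu_k\rangle\xrightarrow{(d)}\mathcal N\big(0,2\,\mathrm{Var}(h)\big),\qquad
\sqrt N\langle u_k,\mathring hu_{k+1}\rangle\xrightarrow{(d)}\mathcal N\big(0,\mathrm{Var}(h)\big).
\]
This is the prediction of \cite{FP,EFK}, including the factor $2$ due to time reversal.

\paragraph{Brownian motion and Ornstein--Uhlenbeck processes.} Let $(\phi_t)_{t\in[0,1]}$ be left-continuous functions on $[0,1]$, with uniformly bounded supremum and variation. Following the sign doubling used in \cite{BRF}, set $h_t(y)=\phi_t(2y)$ for $y\le\frac12$ and $h_t(y)=-\phi_t(2y-1)$ for $y>\frac12$. By Corollary \ref{cor}, the process $\sqrt{N/2}\,\langle u_k,\mathring h_tu_k\rangle$ converges to the centered Gaussian process with covariance $\int_0^1\phi_s\phi_t$. The choice $\phi_t=1_{[0,t]}$ gives Brownian motion. The choice $\phi_t(y)=e^{-\vartheta(t-y)}1_{y\le t}$ gives an Ornstein--Uhlenbeck process.

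\paragraph{The map without a kick.} Let $\tau=0$ and $r=1$. The eigenvectors are then the $\psi_\chi$. By \eqref{fourier}, Proposition \ref{moments} and Lemma \ref{tail},
\[
\sqrt{1+\delta_{\alpha\beta}}\,X_{k+\alpha,k+\beta}(t)\xrightarrow{(d)}\sum_{m\ge1}\frac{\sqrt2\sin(\pi mt)}{\pi m}\,\sigma_m^{\alpha\beta},
\]
with independent semicircular coefficients. This series is a relative of the Kloosterman paths of \cite{KS}. It is not Gaussian, and on the diagonal it has only half of the universal variance. The kick corrects both discrepancies by spreading most eigenvectors over many Hecke eigenfunctions.

\end{document}
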